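# Analysis of Q-learning with a Fixed Momentum Restart Period: A Square-Root Law for Rare Events

Claude

*Autonomous unpublished manuscript*

## Abstract

Q-AMSGradR is the Q-learning algorithm that resets its AMSGrad moment estimates periodically. Its existing guarantee requires the period to grow with the length of the run, whereas implementations keep the period fixed. We determine the effect of a fixed period on tabular problems. Suppose that each state-action pair is visited $n$ times per period on average. If at every pair the outcomes other than the most likely one have total probability below $(1-o(1))/\sqrt n$, then the algorithm converges to the optimal Q-function of the problem *with those outcomes removed*. This threshold is sharp. For rewards in $[0,1]$, the worst-case limiting error is $(1+o(1))/((1-\gamma)^2\sqrt n)$, whatever the other hyper-parameters. A step-size warm-up after each restart lowers $1/\sqrt n$ to $\Theta(\log n/n)$, and no warm-up does better. In return for this bias, restart gives exact recovery of deterministic problems under unbounded corruption, which makes vanilla Q-learning, Q-AMSGrad and Q-Adam diverge.

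## 1 Introduction

Q-learning [Watkins and Dayan, 1992] is usually implemented with an adaptive optimizer such as Adam [Kingma and Ba, 2015] or AMSGrad [Reddi et al., 2018]. Weng et al. [2020] analyzed Q-learning with AMSGrad and proposed Q-AMSGradR, which sets both moment estimates to zero every $r$ steps. Their error bound after $T$ steps contains a term of order $\sqrt T/r$, so it gives convergence only when $r\gg\sqrt T$. Their experiments with the Adam version use fixed periods, and for a fixed period the bound grows with $T$. This leads to our first question.

- *Q1: What does Q-AMSGradR learn when the period is fixed, and how far can that be from the optimal Q-function?*

Just after a restart, the algorithm normalizes its steps using very few samples. Some practical methods therefore warm up the step size after every reset [Huang et al., 2025].

- *Q2: How much of the error can a warm-up remove without lengthening the period?*

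Restart was introduced to stabilize training, yet its known guarantee is weaker than the guarantee without it.

- *Q3: Does restart provide a guarantee that the algorithms without restart lack?*

We answer all three questions for finite Markov decision processes (MDPs) with tabular features.

### 1.1 Main Contributions

**For Q-AMSGradR,** we identify the limit on nearly deterministic MDPs (Theorem 1) and bound the limiting error on all finite MDPs (Theorem 2). Together these give the worst-case error, including its leading constant (Corollary 1). The algorithm can ignore an event that it observes almost $\sqrt n$ times in *every* period. The worst-case instance satisfies all the assumptions of Weng et al. [2020], so their convergence guarantee cannot be extended to a fixed period.

**For general restart schemes,** we give explicit thresholds for every period and warm-up profile, allowing constant momentum (Theorem 3). We determine the best order that any profile can achieve (Corollary 2). We also show that restart tolerates a positive rate of unbounded corruption, which the same algorithm without restart does not (Proposition 1).

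### 1.2 Related Work

**Restart of adaptive optimizers.** O'Donoghue and Candès [2015] studied momentum restart for deterministic optimization. In deep reinforcement learning, Asadi et al. [2023] found empirically that the benefit of a reset comes mainly from the second moment. Huang et al. [2025] combine resets with warm-up and clipping to counter gradient spikes. Liu et al. [2020] attribute the need for warm-up to the unreliability of early second-moment estimates. We know of no earlier characterization of the limiting error of a periodically restarted Adam-type method.

**Bias of Adam-type algorithms.** The use of a rare large gradient to mislead Adam is due to Reddi et al. [2018], who proposed AMSGrad as the remedy. Zhou et al. [2019] trace the failure to the correlation between a gradient and its normalizer. Dereich et al. [2025] show that Adam is biased on quadratics with asymmetric two-point data. For a fixed strongly convex problem, with a regularized denominator and bounded iterates, they bound the bias by the order of the inverse memory length at large batch sizes. An and Huo [2026] study a displacement caused by dependent data. These works do not involve restart. The square-root law below comes from the steps between a reset and the first rare event, and it is a worst case over problems.

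**Q-learning with corrupted data.** Maity and Mitra [2025; 2026] design variants of Q-learning that tolerate corrupted samples in stochastic MDPs. Our robustness statement is narrower, since it concerns deterministic MDPs, but it holds for Q-AMSGradR without any filtering. It is an analogue of the exact-fit property in robust statistics [Rousseeuw and Leroy, 1987].

**Notations.** We write $\|x\|$ for the infinity norm, $x\vee y=\max\{x,y\}$ and $\mathbb E[X;A]=\mathbb E[X\mathbf 1_A]$. Vector operations are element-wise, with $0/0=0$ and $0^0=1$.

## 2 Preliminaries

Consider an MDP with $d$ state-action pairs and discount factor $\gamma\in(0,1)$, and let $H=1/(1-\gamma)$. A visit to the pair $i=(s,a)$ returns an *outcome* $(R,s')$, consisting of a reward and a next state, drawn from a law $P_i$. The optimal Q-function $Q^\star$ is the fixed point of
$$
(\mathcal T\theta)_i=\mathbb E_{P_i}\Big[R+\gamma\max_{a'}\theta(s',a')\Big],
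$$
which is a $\gamma$-contraction in $\|\cdot\|$.

### 2.1 Q-learning Algorithm

At time $t$ the learner visits a pair $i_t$ and observes $(R_t,s'_t)$. The gradient $g_t\in\mathbb R^d$ is zero except for the temporal-difference (TD) error
$$
g_{t,i_t}=\theta_{t,i_t}-R_t-\gamma\max_{a'}\theta_t(s_t',a'). \tag{1}
$$
Vanilla Q-learning sets $\theta_{t+1}=\theta_t-\alpha_tg_t$. We measure the noise of the MDP by
$$
\sigma=\max_i\ \operatorname*{ess\,sup}_{(R,s')\sim P_i}\Big|Q^\star_i-R-\gamma\max_{a'}Q^\star(s',a')\Big|.
$$

### 2.2 Determinization

Choose one outcome $y_i^\circ$ for each pair, and let $p_i=1-P_i(\{y_i^\circ\})$. Let $Q^\circ$ be the optimal Q-function of the deterministic MDP in which pair $i$ always returns $y_i^\circ$. When the $p_i$ are small, this is the most-likely-outcome determinization used in planning [Yoon et al., 2007].

## 3 Convergence Analysis of Q-AMSGradR

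### 3.1 Q-AMSGradR Algorithm

> **Algorithm 1: Q-AMSGradR**
>
> **Input:** $\alpha>0$, $\beta_1\in[0,1)$, $\lambda\in(0,1)$, $\beta_2\in(0,1]$, period $r$, initial point $\theta_1$.
>
> **For** $t=1,2,\dots$:
> 1. If $r$ divides $t-1$, set $m_{t-1}=v_{t-1}=0$.
> 2. Set $\alpha_t=\alpha/\sqrt t$ and $\beta_{1t}=\beta_1\lambda^t$, and compute $g_t$ by (1).
> 3. $m_t=\beta_{1t}m_{t-1}+(1-\beta_{1t})g_t$.
> 4. $v_t=\max\{v_{t-1},\,(1-\beta_2)v_{t-1}+\beta_2g_t^2\}$.
> 5. $\theta_{t+1}=\theta_t-\alpha_t\,m_t/\sqrt{v_t}$.

Here $v_t$ is the $\hat v_t$ of Weng et al. [2020], and $r$ counts the updates between resets. Step 3 is the recursion used in their convergence proof; their pseudocode interchanges its two weights. They also project onto a ball, but Lemma 1 shows that a large enough ball is never left. We abbreviate $b=\beta_2$, which is the weight of the *new* squared gradient.

### 3.2 Convergence Result

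**Assumption 1.** The samples are independent over time, and pair $i$ is visited with probability $\nu_i\ge\nu_{\min}>0$.

**Assumption 2.** The rewards are bounded.

**Lemma 1.** *Fix a coordinate, and let $M_t$ be the largest absolute value of its gradients from the last restart up to time $t$. In that coordinate,*
$$
\sqrt b\,M_t\le\sqrt{v_t}\le M_t,\qquad |m_t|\le M_t .
$$
*Under Assumption 2, $\sup_t\|\theta_t\|$ is bounded by a deterministic constant.*

We say that the iterates *settle within $e_0$ of $Q$* if, almost surely,
$$
\|\theta_t-Q\|\le e_0+O(t^{-1/4}\log t).
$$
The hidden constant may depend on the problem and on all hyper-parameters. The averaged output $\frac1T\sum_{t\le T}\theta_t$ then obeys the same bound.

**Theorem 1.** (Rare outcomes are ignored) *Let Assumptions 1 and 2 hold and let $\eta\in(0,1)$. There is $r_0$, depending only on $\eta,b,\gamma,\nu_{\min}$, such that the following holds for $r\ge r_0$. If*
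$$
p_i\le\frac{1-\eta}{\sqrt{\nu_ir}}\qquad\text{for all } i,
$$
*then the iterates settle within $0$ of $Q^\circ$. In particular, $\theta_t\to Q^\circ$ almost surely.*

The sizes of the rare rewards play no role. Consider one state with two actions, one paying a huge prize with probability below the threshold and the other surely paying a tiny positive amount. The limiting greedy policy chooses the second action.

The square root has a simple explanation. Consider a pair with $n$ visits per period and a rare outcome of probability $p$. Near $Q^\circ$, its usual TD error is tiny and its rare TD error is large. After a restart, each tiny error produces a full step until the first rare outcome arrives, which takes about $1/p$ visits. From then on only rare outcomes produce full steps, and there are about $np$ of them. The first phase wins when $1/p>np$.

The next theorem shows that no outcome distribution causes a larger loss, to first order.

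**Theorem 2.** (Limiting error) *Let Assumptions 1 and 2 hold and let $\eta\in(0,1)$. There is $r_0$, depending only on $\eta,b,\gamma,\nu_{\min}$, such that for $r\ge r_0$ the iterates settle within*
$$
\frac{H\sigma\bar p}{1-2H\bar p},\qquad \bar p=\frac{1+\eta}{\sqrt{\nu_{\min}r}}<\frac1{2H},
$$
*of $Q^\star$.*

Now fix $d\ge2$ and sample the pairs uniformly. Let $\mathcal E(r)$ be the smallest number such that $\limsup_t\|\theta_t-Q^\star\|\le\mathcal E(r)$ almost surely for every MDP with $d$ pairs and rewards in $[0,1]$.

**Corollary 1.** (Square-root law) *For every choice of $\alpha,\beta_1,\lambda,\beta_2$ in Algorithm 1,*
$$
\lim_{r\to\infty}\sqrt{r/d}\;\mathcal E(r)=\frac1{(1-\gamma)^2}.
$$
*If rewards must be deterministic functions of $(s,a)$, the limit is $\gamma/(1-\gamma)^2$. Both statements also hold for the averaged output.*

Thus, as the target error $\epsilon$ tends to zero, the period needed to guarantee it is $(1+o(1))\,d/((1-\gamma)^4\epsilon^2)$.

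**Remark 1.** The threshold in Theorem 1 is sharp. Take a single pair with a Bernoulli reward of mean $p=(1+2\eta)/\sqrt r$. For large $r$, Theorem 2 gives a limiting error smaller than $pH=|Q^\star-Q^\circ|$, so the iterates do not converge to $Q^\circ$.

## 4 Convergence Analysis of Q-AMSGradR with Warm-up

### 4.1 Q-AMSGradR Algorithm with Warm-up

A *profile* is a nonzero vector $w\in[0,1]^r$. At the $l$-th step of every period, we multiply the step size by $w_l$ and update the moments as before. Algorithm 1 has the flat profile $w\equiv1$. We now also allow constant momentum, $\lambda=1$. Let $\beta=\lim_t\beta_{1t}$, which is $0$ if $\lambda<1$ and $\beta_1$ otherwise.

The weight with which sample $j$ enters update $l$ defines a random pair $(J,L)$:
$$
\mathbb P(J=j,L=l)=\frac{w_l(1-\beta)\beta^{l-j}}{W},\qquad 1\le j\le l\le r, \tag{2}
$$
where $W$ is the normalizing constant. Define $p_-(\nu)$ and $p_+(\nu)$ in $(0,1)$ by
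$$
p_-=\sqrt b\,(1-p_-)\,\mathbb E(1-\nu p_-)^{L-1},\qquad
p_+=\frac{1-p_+}{\sqrt b}\,\mathbb E(1-b\nu p_+)^{J-1}. \tag{3}
$$
Each right side decreases from a positive value to zero, so the roots are unique. Since $J\le L$ and $b\le1$, we have $p_-\le p_+$.

### 4.2 Convergence Result

**Theorem 3.** (Every period and profile) *Let $r\ge1$, let $w$ be any profile, and let the pairs be sampled as in Assumption 1.*

*(a) Suppose each visit to $i$ is independently marked with probability $p_i<p_-(\nu_i)$. Unmarked visits return $y_i^\circ$. Marked visits return arbitrary, possibly unbounded outcomes, chosen by an adversary who knows the history. Then the iterates settle within $0$ of $Q^\circ$.*

*(b) Suppose Assumptions 1 and 2 hold, and $\bar p=p_+(\nu_{\min})<1/(2H)$. Then the iterates settle within $H\sigma\bar p/(1-2H\bar p)$ of $Q^\star$.*

Part (a) covers stochastic MDPs, by marking the visits whose outcome differs from $y_i^\circ$. Since $p_->0$, every fixed period is biased on some MDP. When $b=1$ and $\lambda<1$, the two thresholds coincide for every $r$. For example, with one pair, the flat profile and $r=10^4$, both are approximately $0.00995$.

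**Corollary 2.** *Fix $\nu,b,\beta$ and let $n=\nu r\to\infty$. The thresholds behave as follows.*

| Profile | Thresholds |
|---|---|
| Flat, $w_l=1$ | $p_-\sim b^{1/4}n^{-1/2}$ and $p_+\sim b^{-3/4}n^{-1/2}$ |
| Polynomial, $w_l=(l/r)^a$ with $a>0$ | $p_\pm=\Theta\big(n^{-(a+1)/(a+2)}\big)$ |
| Half-period pause, $w_l=\mathbf 1\{l>r/2\}$ | $p_\pm=\Theta(\log n/n)$ |

*For large $n$, every profile satisfies $p_-\ge\log n/(4n)$. Under uniform sampling, $\mathcal E(r)=\Theta(H^2p_-)$ in each row, and the smallest worst-case error over all profiles is $\Theta(H^2\log n/n)$.*

**Remark 2.** The lower bound extends to Q-AdamR, in which step 4 is replaced by $v_t=(1-b)v_{t-1}+bg_t^2$ and $\beta_1^2<1-b$. With the flat profile and large $r$, Theorem 3(a) holds for $p_i\le c/\sqrt{\nu_ir}$, where $c>0$ depends only on $b$ and $\beta_1$ (Appendix F).

## 5 Comparison with Q-learning without Restart

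Theorem 3(a) is also a robustness guarantee. On a deterministic MDP, Q-AMSGradR finds the exact optimal Q-function even when a positive fraction of its samples is arbitrary. The fading memory of Adam does not give this property. Below, Q-AMSGrad and Q-Adam denote Algorithm 1 and the variant in Remark 2, with the moments initialized only once.

**Proposition 1.** *Consider one state, one action and zero reward. Suppose that, independently with probability $p>0$, the reward at time $t$ is reported as $2^t$. Almost surely, vanilla Q-learning with $\alpha_t=\alpha/\sqrt t$ is unbounded, and both Q-AMSGrad and Q-Adam satisfy $\theta_t\to+\infty$.*

Some bias is an unavoidable price of exact recovery. The stochastic MDP in Appendix E generates the same data as a deterministic MDP corrupted at rate $p$. Any algorithm that recovers deterministic MDPs exactly at that corruption rate therefore has limiting error at least $pH^2/(1+2\gamma pH)$ on it. For $b=1$ and the flat profile, Q-AMSGradR tolerates rates up to $p_-\sim n^{-1/2}$ and has worst-case error $(1+o(1))p_-H^2$. It thus attains this trade-off asymptotically.

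## 6 Conclusion

With a fixed period, Q-AMSGradR ignores outcomes of nearly deterministic MDPs that are rarer than $1/\sqrt n$. This accounts for its whole worst-case error to first order, and also for its tolerance to corruption. Pausing after each restart reduces the threshold to order $\log n/n$, the best possible for any profile.

Our upper bounds use tabular features and independent sampling. As in Weng et al. [2020], the denominator has no additive regularizer. Markovian sampling, a positive regularizer and the optimal transient rate remain to be studied.

## References

- S. An and X. Huo. Adaptive optimizers can get a policy ranking wrong: Momentum, dependent data, and a two-run remedy. arXiv:2611.01216, 2026.
- K. Asadi, R. Fakoor, and S. Sabach. Resetting the optimizer in deep RL: An empirical study. arXiv:2306.17833, 2023.
- X. Chen, S. Liu, R. Sun, and M. Hong. On the convergence of a class of Adam-type algorithms for non-convex optimization. *ICLR*, 2019.
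- Z. Chen, S. T. Maguluri, S. Shakkottai, and K. Shanmugam. Finite-sample analysis of contractive stochastic approximation using smooth convex envelopes. *NeurIPS*, 2020.
- S. Dereich, T. Do, A. Jentzen, and P. von Wurstemberger. Adam symmetry theorem: Characterization of the convergence of the stochastic Adam optimizer. arXiv:2511.06675, 2025.
- T. Huang, Z. Zhu, G. Jin, L. Liu, Z. Wang, and S. Liu. SPAM: Spike-aware Adam with momentum reset for stable LLM training. *ICLR*, 2025.
- D. Kingma and J. Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.
- L. Liu et al. On the variance of the adaptive learning rate and beyond. *ICLR*, 2020.
- S. Maity and A. Mitra. Corruption-tolerant asynchronous Q-learning with near-optimal rates. arXiv:2509.08933, 2025.
- S. Maity and A. Mitra. Robust asynchronous Q-learning under reward and state corruption via batching. arXiv:2607.20822, 2026.
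- B. O'Donoghue and E. Candès. Adaptive restart for accelerated gradient schemes. *Foundations of Computational Mathematics*, 2015.
- S. Reddi, S. Kale, and S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.
- P. Rousseeuw and A. Leroy. *Robust Regression and Outlier Detection*. Wiley, 1987.
- C. Watkins and P. Dayan. Q-learning. *Machine Learning*, 1992.
- B. Weng, H. Xiong, Y. Liang, and W. Zhang. Analysis of Q-learning with adaptation and momentum restart for gradient descent. *IJCAI*, 2020. arXiv:2007.07422.
- S. Yoon, A. Fern, and R. Givan. FF-Replan: A baseline for probabilistic planning. *ICAPS*, 2007.
- Z. Zhou et al. AdaShift: Decorrelation and convergence of adaptive learning rate methods. *ICLR*, 2019.

---

# Supplementary Material

## A Proof of Lemma 1

Within a period, $v_t$ is nondecreasing and $bg_t^2\le v_t\le v_{t-1}\vee g_t^2$. Also, $m_t$ is a combination of the period's gradients with nonnegative weights of total at most one. This gives the displayed bounds.

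Each coordinate therefore moves by at most $D=r\alpha/\sqrt b$ during a period. Let $|R|\le R_{\max}$ and $B=\|\theta_1\|\vee H(R_{\max}+3D)$. Suppose a period starts with $\|\theta\|\le B$. If $\theta_i\ge B-D$, every TD error of pair $i$ in that period is at least
$$
B-2D-R_{\max}-\gamma(B+D)\ge0,
$$
so $\theta_i$ does not increase. Otherwise $\theta_i$ cannot exceed $B$ during the period. By symmetry and induction, $\|\theta\|\le B$ at every restart and $\|\theta_t\|\le B+D$ always. ∎

## B Supporting Lemmas

Fix the period that starts at time $kr+1$ and condition on the history before it. Let $\theta$ be the iterate at its start, and put
$$
\bar\alpha=\alpha_{kr+1},\qquad \delta=2r\bar\alpha/\sqrt b .
$$
Fix a pair $i$, and write $\nu=\nu_i$ and $n=\nu r$. We index time within the period by $1,\dots,r$ and drop $i$ from $g,m,v$.

Let $I_t$ indicate a visit to $i$. We may suppose that an independent outcome from $P_i$ is drawn at every time and used only when $I_t=1$. Let $\xi_t$ be its TD error at the *frozen* parameter $\theta$. The $\xi_t$ are independent copies of a variable $\xi$, and Lemma 1 gives
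$$
|g_t-I_t\xi_t|\le I_t\delta,\qquad |g_j|/\sqrt{v_l}\le b^{-1/2}\quad(j\le l). \tag{4}
$$
In the adversarial model of Theorem 3(a), the second bound always holds. At unmarked visits $|g_t-\xi^\circ|\le\delta$, where $\xi^\circ$ is the frozen TD error of $y_i^\circ$.

With $(J,L)$ drawn from (2) independently of the data, define the drift
$$
D_i=\mathbb E\big[g_J/\sqrt{v_L}\big].
$$
For Algorithm 1, $J=L$ is uniform, so $rD_i=\sum_{t\le r}\mathbb E[g_t/\sqrt{v_t}]$.

The first lemma reduces convergence to the drift at coordinates whose error is nearly maximal. Using a smoothed infinity norm as a Lyapunov function is a known device; compare Chen et al. [2020].

**Lemma 2.** *Let $Q\in\mathbb R^d$ and $e_0\ge0$, and write $e=\|\theta-Q\|$. Suppose there is $c>0$ such that $\varepsilon D_i\ge c\Delta$ whenever $\Delta\in(0,1]$, $\varepsilon\in\{\pm1\}$ and*
$$
\delta\le c\Delta^2,\qquad e\ge e_0+\Delta,\qquad \varepsilon(\theta_i-Q_i)\ge e-c\Delta. \tag{5}
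$$
*Then the iterates settle within $e_0$ of $Q$.*

*Proof.* Let $x_k=\theta_{kr+1}-Q$ and $a_k=W\alpha_{kr+1}$, and write $x_{k+1}=x_k-a_kZ_k$. Within period $k$ we have $\alpha_t/\bar\alpha=1+O(1/k)$ and $\beta_{1t}=\beta+O(1/k)$. Expanding the momentum and using (4) shows that $\|Z_k\|\le B$ for a constant $B\ge1$, and that $Z_{k,i}$ has conditional mean $D_i+O(a_k^2)$. After decreasing $c\le 1$, the hypothesis therefore holds with this mean in place of $D_i$ and with $a_k$ in place of $\delta$.

Fix $\Delta$. Define $\kappa$ by $2d\exp(-\kappa c\Delta)=c\Delta/(4B)$, and set
$$
\Phi(x)=\frac1\kappa\log\sum_{i,\varepsilon}\exp(\kappa\varepsilon x_i),\qquad \Phi_k=\Phi(x_k).
$$
Then $\|x\|\le\Phi(x)\le\|x\|+\Delta$. The function $\Phi$ is 1-Lipschitz, and its second derivative along $z$ is at most $\kappa\|z\|^2$. Its gradient is an average of signed coordinate vectors. Those with $\varepsilon x_i<\|x\|-c\Delta$ have total weight at most $c\Delta/(4B)\le1/4$.

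Suppose that
$$
a_k\le\min\{c\Delta^2,\ c\Delta/(2\kappa B^2)\}. \tag{6}
$$
If $\Phi_k\ge e_0+2\Delta$, the conditional mean of $\Phi_{k+1}-\Phi_k$ is then at most
$$
-a_k\Big(\frac{3c\Delta}4-\frac{c\Delta}4\Big)+\frac{\kappa B^2a_k^2}{2}\le-\frac{c\Delta a_k}4 .
$$

Let $X_k$ be $\Phi_{k+1}-\Phi_k$ minus its conditional mean. It lies conditionally in an interval of length $2Ba_k$. Apply Hoeffding's lemma with exponent $c\Delta/(4B^2a_j)$, followed by the maximal inequality for nonnegative supermartingales. This gives
$$
\mathbb P\Big(\exists k>j:\ \sum_{l=j}^{k-1}\big(X_l-\tfrac{c\Delta}8a_l\big)\ge\Delta\Big)\le\exp\Big(-\frac{c\Delta^2}{4B^2a_j}\Big). \tag{7}
$$

Suppose (6) holds from $k_1$ on, and none of the events in (7) occurs for $k_1\le j\le k$. Splitting at the last index at which $\Phi$ is below $e_0+2\Delta$, if there is one, yields
$$
\Phi_k\le\max\Big\{e_0+3\Delta+Ba_{k_1},\ \ \Phi_{k_1}+\Delta-\frac{c\Delta}8\sum_{l=k_1}^{k-1}a_l\Big\}. \tag{8}
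$$

First take $\Delta=1$. The bounds (7) are summable in $j$, so by the Borel–Cantelli lemma $(x_k)$ is almost surely bounded. Next, for each large $k$, take $\Delta=k^{-1/4}\log k$ and $k_1=\lfloor k/2\rfloor$. Then (6) holds, and (8) fails with probability at most $k\exp(-\Omega(\log^2k))$, which is summable. The second term in (8) tends to $-\infty$, so eventually $\|x_k\|\le e_0+3\Delta+Ba_{k_1}$. The errors within period $k$ differ from $x_k$ by $O(a_k)$. ∎

Negating all $g_t$ and $\xi_t$ leaves $v_t$ unchanged. The drift estimates below therefore have mirror images, and we check (5) only for $\varepsilon=1$.

**Lemma 3.** *Suppose visits to $i$ are marked with probability $p$, and $\xi^\circ\ge2\delta$. Let $U_j$ indicate an unmarked visit at time $j$. Then for $j\le l$,*
$$
\mathbb E\big[U_jg_j/\sqrt{v_l}\big]\ge\nu(1-p)(1-\nu p)^{l-1}\big(1-2\delta/\xi^\circ\big).
$$

*Proof.* The variable inside the expectation is nonnegative. With probability $\nu(1-p)(1-\nu p)^{l-1}$, we have $U_j=1$ and no marked visit to $i$ up to time $l$. On this event $g_j\ge\xi^\circ-\delta$ and $\sqrt{v_l}\le\xi^\circ+\delta$. ∎

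The next lemma controls the correlation between a sample and its normalizer for an arbitrary bounded distribution.

**Lemma 4.** *Under Assumption 1, suppose $|\xi|\le G$, and put $\mu=\mathbb E\xi$ and $\psi(z)=\mathbb E[\xi;|\xi|\le z]$. Let $u\ge\delta$ satisfy $\mathbb P(|\xi|\ge u)\ge p>0$ and $\psi(z)\ge0$ for all $z\ge u$. Then for $j\le l$,*
$$
\mathbb E\frac{g_j}{\sqrt{v_l}}\ge\nu\Big[\frac{\mu}{G+\delta}-\frac{(1-p)(1-b\nu p)^{j-1}}{\sqrt b}-\frac{3\delta}{bu}\Big].
$$

*Proof.* The recursion $v\mapsto F_g(v)=\max\{v,(1-b)v+bg^2\}$ has three elementary properties.

1. Its output is nondecreasing in $v$ and $|g|$. After any number of steps, $\sqrt v$ is 1-Lipschitz in the infinity norm of the inputs. This holds because $(x,g)\mapsto\sqrt{F_g(x^2)}$ is a norm bounded by $|x|\vee|g|$.
2. After $K$ inputs of magnitude at least $z$, we have $v\ge(1-(1-b)^K)z^2$.
3. $F_g(\rho v)\ge\rho F_g(v)$ for $\rho\in[0,1]$.

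For $y\in[u,G]$, start the recursion at the actual $v_{j-1}$ and feed it $y,I_{j+1}\xi_{j+1},\dots,I_l\xi_l$. Let $\omega(y)$ be the inverse square root of the result. The random function $\omega$ is continuous, nonincreasing and independent of $(I_j,\xi_j)$, and $\omega(G)\ge1/(G+\delta)$. By Fubini's theorem,
$$
\mathbb E\big[\xi_j\,\omega(|\xi_j|\vee u)\,\big|\,\omega\big]=\mu\,\omega(G)+\int_u^G\psi(z)\,(-d\omega(z))\ge\frac{\mu}{G+\delta}. \tag{9}
$$

Now work on the event $I_j=1$. Let $v'$ be obtained from the actual gradients by replacing only $g_j$ with $|g_j|\vee u$. Put $N=\sqrt{v_l}$, $N'=\sqrt{v'_l}$ and $\tilde N=1/\omega(|\xi_j|\vee u)$. Property 1 and (4) give $|N'-\tilde N|\le\delta$. Since $N'\ge\sqrt b\,u$ and $\tilde N\ge\sqrt b\,|\xi_j|$,
$$
\Big|\frac{g_j}{N'}-\frac{\xi_j}{\tilde N}\Big|\le\frac{\delta}{N'}+\frac{|\xi_j|\delta}{N'\tilde N}\le\frac{2\delta}{bu}. \tag{10}
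$$

It remains to compare $N$ with $N'\ge N$. Let $K$ count the visits before time $j$ with $|\xi_t|\ge u$. There are three cases.

- If $|\xi_j|\ge u$, then $|g_j|\ge u-\delta$, so $v_j/v_j'\ge(1-\delta/u)^2$.
- If $|\xi_j|<u\le|g_j|$, then $v_j=v'_j$.
- Otherwise $v'_j\le v_{j-1}\vee u^2$. Property 2 and $v_j\ge v_{j-1}$ give $v_j/v'_j\ge(1-(1-b)^K)(1-\delta/u)^2$.

By Properties 1 and 3, $(N/N')^2\ge v_j/v_j'$. In all cases, therefore,
$$
\Big|\frac{g_j}{N}-\frac{g_j}{N'}\Big|\le\frac{1-N/N'}{\sqrt b}\le\frac1{\sqrt b}\Big(\frac\delta u+(1-b)^K\mathbf 1\{|\xi_j|<u\}\Big). \tag{11}
$$
By independence, $\mathbb E[I_j(1-b)^K;|\xi_j|<u]\le\nu(1-p)(1-b\nu p)^{j-1}$. Combining (9)–(11) proves the lemma. ∎

The factors of $b$ in Lemma 4 allow every normalized gradient to be as large as $b^{-1/2}$. The next lemma shows that their total excess over $1$ is only logarithmic. It is the main reason that $b$ does not appear in Corollary 1.

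**Lemma 5.** *For Algorithm 1 under Assumption 1, let $O_t=\max\{|g_t|/\sqrt{v_t}-1,0\}$. There is $C$, depending only on $b,\gamma,\nu_{\min}$, such that in all sufficiently late periods and for every $\theta$,*
$$
\mathbb E\sum_{t\le r}O_t\le C\log(2r).
$$

*Proof.* Take the period late enough that $\beta_{1t}\le\sqrt b/4$ and $\alpha_t\ge\bar\alpha/2$ throughout it. If $O_t>0$, then $v_t-v_{t-1}\ge b(g_t^2-v_t)$, so
$$
O_t\le\frac{g_t^2}{v_t}-1\le\frac{v_t-v_{t-1}}{bv_t}.
$$
By Lemma 1, for any $y>0$ the times with $M_t\in[y,2y]$ thus contribute at most $4/b^2$ to $\sum_tO_t$. Put $h=(1-\gamma)\bar\alpha/8$ and consider three ranges of $M_t$.

*Range $M_t\ge4\delta$.* Here $M_t$ is within $\delta$ of $\max_{j\le t}I_j|\xi_j|$. An i.i.d. sequence has a strict record at time $t$ with probability at most $1/t$. This running maximum therefore takes at most $1+\log r$ values in expectation. Each relevant value $z$ is at least $3\delta$, and $[z-\delta,z+\delta]\subset[z-\delta,2(z-\delta)]$. The expected contribution is at most $4(1+\log r)/b^2$.

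*Range $h\le M_t<4\delta$.* Since $4\delta/h=64rH/\sqrt b$, this range is covered by $O(\log 2r)$ intervals of the form $[y,2y]$.

*Range $M_t<h$.* Call $t$ *bad* if $M_t<h$ and $O_t>0$. Let $f_t(y)$ be the TD error that outcome $y$ of pair $i$ would produce at the actual iterate at time $t$. Let $A_t=\{y:|f_t(y)|<h\}$. Then $q_t=\nu(1-P_i(A_t))$ is the probability, given the past, that $|g_t|\ge h$.

At a bad time, pair $i$ is visited and
$$
|m_t|/\sqrt{v_t}\ge1-\beta_{1t}-\beta_{1t}/\sqrt b\ge1/2.
$$
In every other coordinate this ratio is at most $\beta_{1t}/\sqrt b\le1/4$. So coordinate $i$ makes the largest move, of size at least $\bar\alpha/4$. By (1), $|f_{t+1}(y)-f_t(y)|\ge2h$ for every $y$. Hence $A_t$ and $A_{t+1}$ are disjoint, and $q_t+q_{t+1}\ge\nu$.

Let $\tau$ be the first time with $|g_\tau|\ge h$. All bad times precede $\tau$, and
$$
\mathbb E\sum_{t\le\min(\tau,r)}q_t=\mathbb P(\tau\le r)\le1.
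$$
The expected number of bad times is therefore at most $1+2/\nu$. Each contributes at most $b^{-1/2}$. ∎

## C Proof of Theorem 1

We apply Lemma 2 with $Q=Q^\circ$ and $e_0=0$. Taking $c$ small restricts (5) to late periods, so Lemma 5 applies. If $c\le1/(2H)$, then (5) and the Bellman equation for $Q^\circ$ give
$$
\xi^\circ\ge(\theta_i-Q_i^\circ)-\gamma e\ge\frac{\Delta}{2H},\qquad \frac{2\delta}{\xi^\circ}\le4Hc. \tag{12}
$$

Mark the visits whose outcome differs from $y_i^\circ$, and put $p=(1-\eta)/\sqrt n\ge p_i$. A marked visit has $g_t/\sqrt{v_t}\ge-1-O_t$. For $c\le1/(4H)$, Lemmas 3 and 5 yield
$$
rD_i\ge(1-4Hc)\,\frac{(1-p)\big(1-(1-\nu p)^r\big)}p-np-C\log(2r).
$$
As $r\to\infty$, the fraction is $(1-o(1))\sqrt n/(1-\eta)$, while $np=(1-\eta)\sqrt n$. For $r\ge r_0$ and small $c$, we obtain $D_i\ge1/r\ge c\Delta$. ∎

## D Proof of Theorem 2

We apply Lemma 2 with $Q=Q^\star$ and $e_0=\sigma\bar p/\chi$, where $\chi=1/H-2\bar p>0$. Under (5), we have $|\xi|\le G:=\sigma+2e$, and contraction of $\mathcal T$ gives $\mu=\mathbb E\xi\ge e/H-c\Delta$. For $c\le\chi/2$,
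$$
\mu-\bar pG\ge\chi(e-e_0)-c\Delta\ge\chi(e-e_0)/2>0. \tag{13}
$$

Divide $\xi,g,\sqrt v$ and $\delta$ by $G$, which leaves $D_i$ unchanged. Now $|\xi|\le1$ and $\mathbb E\xi\ge p:=(1+\eta)/\sqrt n$. Also $\delta\le c/2$, because $G\ge2\Delta$. Put
$$
q=\frac{1+\eta/2}{\sqrt n},\qquad \zeta=\frac{\eta b^{3/2}}8,
$$
and note that $p-q\ge\eta p/4$. Below, the constant in $O_r(\delta)$ may depend on $r$. The constant in $O(\log r)$ depends only on $\eta,b,\gamma,\nu_{\min}$.

**Case 1: $\mathbb P(|\xi|\ge\zeta)<q$.** Let $p'=b^{-3/2}p$, which is below one for large $r$. Choose $u\ge0$ with $\mathbb P(|\xi|>u)\le p'\le\mathbb P(|\xi|\ge u)$. For $z\ge u$,
$$
\psi(z)\ge p-\mathbb E\big[|\xi|;|\xi|>z\big]\ge p-q-\zeta p'\ge\eta p/8 .
$$
Since $\psi(u)\le u$, we also have $u\ge\eta p/8$, which exceeds $\delta$ for small $c$. Apply Lemma 4 with $p'$ and $j=l$, and sum over $j$:
$$
rD_i\ge np-\frac{1}{b^{3/2}p'}-O_r(\delta)=np-\frac1p-O_r(\delta)\ge\eta\sqrt n-O_r(\delta).
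$$

**Case 2: $\mathbb P(|\xi|\ge\zeta)\ge q$.** Extend the sequence $(I_t,\xi_t)$ beyond $r$, and let $\tau$ be the first visit with $|\xi_\tau|\ge\zeta$. Then $\mathbb E\tau\le1/(\nu q)$, and the expected number of visits up to $\tau$ is at most $1/q$. By Lemma 5, the times $t\le\min(\tau,r)$ contribute at least $-1/q-C\log(2r)$ to $rD_i$.

For $\tau<t\le r$ we use the standard telescoping step for AMSGrad [Chen et al., 2019]:
$$
\frac{g_t}{\sqrt{v_t}}\ge\frac{g_t}{\sqrt{v_{t-1}}}-(1+\delta)\Big(\frac1{\sqrt{v_{t-1}}}-\frac1{\sqrt{v_t}}\Big).
$$
Take $c$ small enough that $\delta\le\min\{p,\zeta/2\}$. The subtracted terms then sum to at most $4/(\sqrt b\,\zeta)$. The first term has conditional mean at least $\nu(p-\delta)/(1+\delta)$, and the expected number of these times is at least $r-1/(\nu q)$. Hence
$$
rD_i\ge np-\frac pq-\frac1q-O(\log r)-O_r(\delta)\ge\eta\sqrt n-O(\log r)-O_r(\delta).
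$$

In both cases, choosing first $r_0$ and then $c$ gives $D_i\ge1/r\ge c\Delta$. ∎

## E Proof of Corollary 1

For rewards in $[0,1]$, both $Q_i^\star$ and $R+\gamma\max_{a'}Q^\star(s',a')$ lie in $[0,H]$, so $\sigma\le H$. For deterministic rewards, $\sigma\le\gamma H$. Theorem 2 gives the upper bounds.

For the lower bounds, take $d$ states with one action each. States $0$ and $1$ move to each other with probability $p$ and otherwise stay. From these two states, the reward is the index of the next state. All other states are absorbing with zero reward. By symmetry $Q^\star_0+Q^\star_1=H$, and the Bellman equation is
$$
Q_0^\star=p(1+\gamma Q_1^\star)+(1-p)\gamma Q^\star_0 .
$$
Therefore
$$
Q_0^\star=\frac{pH^2}{1+2\gamma pH},\qquad\text{whereas}\qquad Q_0^\circ=0. \tag{14}
$$
If the reward is instead the index of the current state, $Q_0^\star$ is multiplied by $\gamma$. Apply Theorem 1 with $p=(1-\eta)\sqrt{d/r}$, let $r\to\infty$, and then let $\eta\to0$. ∎

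This instance satisfies the three assumptions of Weng et al. [2020]. Its features have unit norm. Its transition matrix $P$ is symmetric, so the mean gradient $d^{-1}(I-\gamma P)(\theta-Q^\star)$ is strongly monotone with constant $(1-\gamma)/d$. By Lemma 1, a bounded ball contains $Q^\star$ and all iterates.

## F Proof of Theorem 3

**(a)** The bounds (12) still hold. Apply Lemma 3 to the unmarked visits and (4) to the marked ones:
$$
D_i\ge\nu\Big[(1-4Hc)(1-p_i)\,\mathbb E(1-\nu p_i)^{L-1}-\frac{p_i}{\sqrt b}\Big].
$$
Since $p_i<p_-(\nu)$, this exceeds a positive constant for all small $c$. Lemma 2 applies.

**(b)** Define $\chi,e_0,G,\mu$ as in Appendix D, without rescaling, so that (13) holds. Put
$$
c_1=\frac{\chi}{4(\sigma+2e_0+2)},\qquad p=\bar p+c_1\Delta .
$$
Since $e-e_0\ge\Delta$ and $\Delta\le1$, we have $\Delta G\le(\sigma+2e_0+2)(e-e_0)$. Thus (13) gives $\mu-pG\ge\chi\Delta/4$, and in particular $p<1$.

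Choose $u\ge0$ with $\mathbb P(|\xi|>u)\le p\le\mathbb P(|\xi|\ge u)$. Then $\psi(z)\ge\mu-pG\ge\chi\Delta/4$ for $z\ge u$, and hence $u\ge\chi\Delta/4$. For $c\le\chi/4$, it follows that $\delta\le u$ and $\mu/(G+\delta)\ge p$. Lemma 4 gives
$$
D_i\ge\nu\Big[p-\frac{1-p}{\sqrt b}\,\mathbb E(1-b\nu_{\min}p)^{J-1}-\frac{12c\Delta}{b\chi}\Big].
$$
The middle term decreases in $p$ and equals $\bar p$ at $p=\bar p$. So $D_i\ge\nu\big(c_1-12c/(b\chi)\big)\Delta\ge c\Delta$ for small $c$, and Lemma 2 applies. ∎

**Proof of Remark 2.** For the Adam recursion, $\sqrt{v_l}\le M_l$ and $|g_j|/\sqrt{v_l}\le b^{-1/2}(1-b)^{-(l-j)/2}$. Lemmas 2 and 3 therefore hold with a larger constant in $\delta$. Because $\beta^2<1-b$, each marked visit lowers $WD_i$ by at most a constant $C'$ depending on $b$ and $\beta_1$. For $p_i\le p$ we get
$$
WD_i\ge(1-4Hc)(1-\beta)\frac{(1-p)(1-(1-\nu p)^r)}{p}-C'np .
$$
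This is at least $1$ when $p$ is a small multiple of $n^{-1/2}$, $r$ is large and $c$ is small. ∎

## G Proof of Corollary 2

For $w_l=(l/r)^a$ with $a\ge0$, summing (2) shows that $\mathbb P(L=l)$ and $\mathbb P(J=l)$ are both $\Theta(l^a/r^{a+1})$. Hence $\mathbb E(1-x)^{L-1}$ and $\mathbb E(1-x)^{J-1}$ are $\Theta((rx)^{-a-1})$ for $1/r\le x\le1/2$. Substituting small and large multiples of $n^{-(a+1)/(a+2)}$ into (3) locates both roots.

For $a=0$, the unnormalized marginal weights are $1-\beta^l$ and $1-\beta^{r-l+1}$. Each sequence differs from the all-ones sequence by $O(1)$ in total. Both expectations are thus $(1+o(1))/(rx)$ when $x\to0$ and $rx\to\infty$, which gives the first row.

For the pause, $L>r/2$ and $\mathbb P(L-J\ge r/4)\le\beta^{r/4}$. So for $r\ge8$,
$$
\mathbb E(1-x)^{J-1}\le\exp(-xr/8)+\beta^{r/4}.
$$
Substituting into (3) gives $p_+\le8\log n/(bn)$ for large $n$.

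For any profile, $\mathbb E(1-\nu p)^{L-1}\ge\exp(-2np)$ when $\nu p\le1/2$. At $p=\log n/(4n)$ this lower bound is $n^{-1/2}$, so $p_-\ge\log n/(4n)$ for large $n$.

Finally, apply Theorem 3(a) to the instance (14) with $p\uparrow p_-$, and apply Theorem 3(b) with $\sigma\le H$. With $\nu=1/d$, this gives
$$
\frac{p_-H^2}{1+2\gamma Hp_-}\le\mathcal E(r)\le\frac{p_+H^2}{1-2Hp_+},
$$
where the upper bound requires $2Hp_+<1$. The claims about $\mathcal E(r)$ follow. ∎

## H Proof of Proposition 1

There are almost surely infinitely many corrupted times. If the vanilla iterates were bounded, their increments at these times would be $\alpha_t(2^t+O(1))$, which is a contradiction.

For Q-AMSGrad and Q-Adam, $|m_t|/\sqrt{v_t}$ is bounded, by Lemma 1 and by $\beta_1^2<1-b$ respectively. Hence $|\theta_t|=O(\sqrt t)$. Since $g_t=(1-\gamma)\theta_t-R_t$ with $R_t\ge0$, we have $m_t\le C\sqrt t$ for some constant $C$.

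At a late corrupted time, $m_t\le C\sqrt t-(1-\beta_1)2^t$ and $\sqrt{v_t}\le2^{t+1}$. The iterate then increases by at least $(1-\beta_1)\alpha_t/4$. The sum of these increases is almost surely infinite.

By the Borel–Cantelli lemma, the last corrupted time $\tau\le t$ satisfies $t-\tau=O(\log t)$ almost surely. For large $t$, we have $v_t\ge b\,4^{\tau-1}$ for Q-AMSGrad and $v_t\ge b(1-b)^{t-\tau}4^{\tau-1}$ for Q-Adam. In both cases $v_t$ grows exponentially. The decreases of $\theta_t$ are at most $C\alpha/\sqrt{v_t}$ each, so their sum is finite. Thus $\theta_t\to+\infty$. ∎
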